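# Single-Peakedness and Cancelling Conflicts: An Elementary Proof of Tractability for Multi-Winner Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters (2018) proved that, for single-peaked preferences, an optimal committee can be found in polynomial time under every OWA-based rule with non-increasing weights. These rules include Proportional Approval Voting (PAV) and the Chamberlin–Courant rule. That proof rests on total unimodularity and on polynomial-time linear programming. We give a short proof that needs neither. We express the objective through demands of the form "elect at least $\ell$ candidates from this interval". When some demands are in conflict, we move weight from each of them to its opposite. This changes the value of every committee by the same amount, and after polynomially many such steps a single committee meets all remaining demands. Once an axis is given, or found by a standard recognition algorithm, the only subroutine is Bellman–Ford.

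## 1 Introduction

Many multi-winner voting rules assign a score to each set of $k$ candidates and elect a set of highest score. Under the rule of Chamberlin and Courant (1983), a voter cares only about their favourite committee member. Under Thiele's Proportional Approval Voting, every approved member counts, with diminishing returns. Both belong to the family of *OWA-based* rules (Skowron, Faliszewski, and Lang 2016), for which winner determination is NP-hard in general.

The picture changes for *single-peaked* preferences. Betzler, Slinko, and Uhlmann (2013) solved Chamberlin–Courant on this domain by dynamic programming. Elkind and Lackner (2015) conjectured that PAV stays hard. Peters (2018) refuted the conjecture, and showed that all OWA-based rules with non-increasing weights become tractable.

Peters's argument formulates an integer program and then invokes four general results:

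1. matrices with the consecutive ones property are totally unimodular;
2. certain matrix operations preserve total unimodularity;
3. totally unimodular systems have integral vertices (the Hoffman–Kruskal theorem);
4. an optimal vertex of a linear program can be found in polynomial time.

Later work keeps this foundation. This is true of the extensions to circles (Peters and Lackner 2020) and to voter-specific weights (Sornat, Vassilevska Williams, and Xu 2022). It is also true of both recent algorithms for the voter interval domain (Manurangsi and Sornat 2026; Avramidis et al. 2026).

In this paper, we prove Peters's theorem, for weak orders and weights written in binary, without any of these four results. Their place is taken by the Bellman–Ford algorithm and by the identity
$$\max(z,0)-\max(-z,0)=z,$$
summed around a cycle. We use no theorem about polyhedra, duality, flows, or cuts. We know of no earlier proof of the theorem that avoids linear programming. Unlike Peters's algorithm, ours needs an axis, so it begins with the usual recognition step if none is supplied. In Section 5 we show that our argument also justifies the axis-free LP algorithm.

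The ingredients have classical sources. Passing from intervals to differences of prefix sums goes back to Veinott and Wagner (1962); see also Bartholdi, Orlin, and Ratliff (1980). The resulting problem is a special case of the dual network flow problem of Ahuja, Hochbaum, and Orlin (2003). In the language of flows, our algorithm is Klein's (1967) cycle cancelling with scaling in the style of Edmonds and Karp (1972), a combination also used by Sokkalingam, Ahuja, and Orlin (2000). The idea of shifting costs so that all solutions are affected equally comes from weighted constraint satisfaction (Cooper et al. 2010). Splitting a ranking into its top-initial segments is taken from Peters (2018). Our contribution is to combine these ideas into a direct proof in which no flow needs to be defined.

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$ and $z^+=\max(z,0)$. There are $n$ voters and $m$ candidates. A *committee* is a set of exactly $k$ candidates, where $1\le k\le m$.

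**Single-Peaked Preferences.** Each voter $i$ has a weak order over the candidates. We write $\operatorname{rank}_i(c)=r$ if $c$ lies in the $r$-th best indifference class of $i$. The *top-initial segments* of $i$ are the sets
$$T_{i,r}=\{c:\operatorname{rank}_i(c)\le r\},\qquad r\in[m].$$
A profile is *single-peaked* if there is an ordering of the candidates, called an *axis*, in which all these sets are intervals. For approval ballots, this means that all approval sets are intervals.

Finding an axis is therefore an instance of the consecutive ones problem: given a family of sets, order the ground set so that every member is an interval, if this is possible. This takes polynomial time (Fulkerson and Gross 1965; Booth and Lueker 1976). From now on, the candidates are $1,\dots,m$ in axis order.

**Difference Constraints.** Consider a directed graph, possibly with parallel arcs, in which $(a,b,\ell)$ denotes an arc from $a$ to $b$ of integer value $\ell$. The value of a walk or cycle is the sum of the values of its arcs. We use the Bellman–Ford algorithm in the following textbook form (Schrijver 2003, Chapter 8, with signs reversed).

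**Proposition 1.** *In polynomial time, one can find either a simple directed cycle of positive value, or integers $p_v$, one for each vertex, such that $p_b-p_a\ge\ell$ for every arc $(a,b,\ell)$.*

The two outcomes exclude each other, as one sees by summing the inequalities around a cycle. In the second, $p_v$ is just the largest value of a walk ending at $v$.

## 3 Proportional Approval Voting

Suppose that ballot $i$ approves the set $V_i$ and has multiplicity $\mu_i$, a non-negative integer written in binary. Given rationals $\alpha_1\ge\dots\ge\alpha_k$, the rule $\boldsymbol\alpha$-PAV elects a committee $W$ maximising
$$\operatorname{score}(W)=\sum_i\mu_i\,\bigl(\alpha_1+\dots+\alpha_{|W\cap V_i|}\bigr).$$
Ordinary PAV has $\alpha_\ell=1/\ell$. We may discard empty ballots. We may also assume that $\boldsymbol\alpha$ is integral, since multiplying by the product of the denominators keeps the input size polynomial.

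**Demands.** We describe a committee $W$ by its prefix counts $p_j=|W\cap[j]|$ for $j=0,\dots,m$. A *demand* is a triple $d=(a,b,\ell)$ with distinct $a,b\in\{0,\dots,m\}$ and $\ell\in\{-k,\dots,k\}$. The committee *meets* $d$ if $p_b-p_a\ge\ell$. Its *shortfall* is
$$s_d(W)=(\ell-p_b+p_a)^+\le 2k.$$
The *opposite* of $d$ is $\bar d=(b,a,-\ell)$. Thus, if $a<b$, then $d$ asks for at least $\ell$ members in $\{a+1,\dots,b\}$, while $\bar d$ asks for at most $\ell$. There are $D=m(m+1)(2k+1)$ demands. Given a weight $u_d$ for each of them, put
$$\operatorname{loss}(W)=\sum_d u_d\,s_d(W).$$

**Proposition 2.** *If every $V_i$ is an interval, one can compute in polynomial time non-negative integer weights for which $\operatorname{score}(W)+\operatorname{loss}(W)$ does not depend on $W$.*

*Proof.* Weights add over ballots, so consider a single ballot $V=\{a+1,\dots,b\}$ of multiplicity one. Let $t=|W\cap V|=p_b-p_a$. Then
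$$\alpha_1+\dots+\alpha_t=\alpha_k\,t+\sum_{\ell=1}^{k-1}(\alpha_\ell-\alpha_{\ell+1})\min(\ell,t),$$
since both sides vanish at $t=0$ and grow by $\alpha_t$ from $t-1$ to $t$. As $\min(\ell,t)=\ell-s_{(a,b,\ell)}(W)$, we give weight $\alpha_\ell-\alpha_{\ell+1}$ to $(a,b,\ell)$ for each $\ell\in[k-1]$. As $t=k-s_{(a,b,k)}(W)=s_{(b,a,0)}(W)$, we give weight $|\alpha_k|$ to $(a,b,k)$ if $\alpha_k\ge0$, and to $(b,a,0)$ otherwise. ∎

It remains to find a committee of minimum loss.

**Conflicts.** Every committee meets the *basic* demands
$$(0,m,k),\qquad(m,0,-k),\qquad (j-1,j,0)\ \text{ and }\ (j,j-1,-1)\ \text{ for } j\in[m].$$
They say that $p_m-p_0=k$ and $0\le p_j-p_{j-1}\le1$. Conversely, any integers satisfying these inequalities are, up to an additive constant, the prefix counts of the committee $\{j:p_j-p_{j-1}=1\}$.

View demands as arcs on the vertex set $\{0,\dots,m\}$, and call a simple directed cycle of positive value a *conflict*. Given a set $S$ of demands that includes the basic ones, Proposition 1 finds either a conflict in $S$ or a committee that meets all of $S$.

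To *reverse a conflict by $\delta$* is to move weight $\delta$ from each of its demands $d$ to the opposite demand $\bar d$. We allow the weight of a basic demand to become negative. This has no effect on the loss, because the shortfall of a basic demand is always zero.

For example, let $m=3$, $k=2$, and $\boldsymbol\alpha=(2,1)$, which is PAV scaled by two. Take the ballots $\{1,2\}$ and $\{2,3\}$. Then the demands $(0,2,1)$, $(0,2,2)$, $(1,3,1)$, $(1,3,2)$ have weight one. The two voters cannot both have two representatives, as witnessed by the conflict
$$(0,2,2),\quad(2,1,-1),\quad(1,3,2),\quad(3,0,-2)$$
of value one. Reversing it by $1$ removes both demands for two representatives. It creates the demand $(1,2,1)$, which says "elect candidate 2", and three demands that every committee meets. The losses of $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ fall from $1,1,2$ to $0,0,1$, so the first two are optimal. All three losses fell by the same amount, and this always happens.

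**Proposition 3.** *Reversing a conflict of value $L$ by $\delta$ lowers the loss of every committee by exactly $\delta L$.*

*Proof.* For $d=(a,b,\ell)$, the identity $z^+-(-z)^+=z$ gives
$$s_d(W)-s_{\bar d}(W)=\ell-p_b+p_a.$$
When we sum this around the cycle, the prefix counts cancel and $L$ remains. ∎

**The Algorithm.** We reverse conflicts until none is left, starting with the heavy demands. Let $S_\delta$ consist of the basic demands and all demands whose current weight is at least $\delta$. Let $2^h$, with $h\ge0$, be the least power of two that exceeds all initial weights.

> For $\delta=2^h,2^{h-1},\dots,1$:
>
> 1. While $S_\delta$ contains a conflict, reverse it by $\delta$.
> 2. Let $W_\delta$ be a committee that meets all of $S_\delta$.
>
> Return $W_1$.

**Proposition 4.** *Given non-negative integer weights in binary, the algorithm returns a committee of minimum loss in polynomial time.*

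*Proof.* A non-basic demand gives up weight $\delta$ only when it has at least that much. Hence its weight remains a non-negative integer, and no committee ever has negative loss.

The first round makes no reversals, since it involves only basic demands. At the start of a later round $\delta$, the committee $W_{2\delta}$ fails only demands of weight below $2\delta$, so its loss is at most $D\cdot2\delta\cdot2k$. By Proposition 3, each reversal lowers this loss by at least $\delta$. So the round makes at most $4kD$ reversals, and there are at most $4kDh$ in total. Each changes any weight by at most $2^h$, so all numbers have polynomial length, and the running time is polynomial.

At the end, $W_1$ meets every demand of positive weight. Its final loss is zero, and thus minimum. By Proposition 3, all committees have had their loss lowered by the same amount, so $W_1$ also minimises the initial loss. ∎

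Propositions 2 and 4 together give the result for approval ballots.

**Theorem 5.** *For single-peaked approval ballots with multiplicities in binary, and any non-increasing rational vector $\boldsymbol\alpha$, an optimal $\boldsymbol\alpha$-PAV committee can be found in polynomial time.*

## 4 OWA-based Rules

We now turn to arbitrary weak orders. An OWA-based rule is specified by integer scores $w_1\ge\dots\ge w_m\ge0$ and a rational vector $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$. Given a committee $W$, let $r_{i,1}\le\dots\le r_{i,k}$ be the ranks that voter $i$ assigns to its members. The rule maximises
$$\sum_{i=1}^n\sum_{\ell=1}^k\alpha_\ell\,w_{r_{i,\ell}}.$$
Chamberlin–Courant is the case $\boldsymbol\alpha=(1,0,\dots,0)$. The $t$-Borda rule uses Borda scores, and its vector $\boldsymbol\alpha$ consists of $t$ ones followed by zeros. Put $w_{m+1}=0$.

**Proposition 6.** *The OWA objective equals the $\boldsymbol\alpha$-PAV score of the approval profile that has, for each voter $i$ and each $r\in[m]$, the ballot $T_{i,r}$ with multiplicity $w_r-w_{r+1}$.*

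*Proof.* We have $r_{i,\ell}\le r$ exactly when $\ell\le|W\cap T_{i,r}|$. Hence, for each voter $i$,
$$\sum_{\ell=1}^k\alpha_\ell\,w_{r_{i,\ell}}
=\sum_{\ell=1}^k\alpha_\ell\sum_{r=r_{i,\ell}}^m(w_r-w_{r+1})
=\sum_{r=1}^m(w_r-w_{r+1})\sum_{\ell=1}^{|W\cap T_{i,r}|}\alpha_\ell.\qquad∎$$

In a single-peaked profile, these $nm$ ballots are intervals. So Theorem 5 applies, and we obtain the main theorem of Peters (2018).

**Theorem 7.** *For single-peaked profiles of weak orders, an optimal committee under an OWA-based rule with non-increasing $\mathbf w$ and $\boldsymbol\alpha$ can be found in polynomial time. The size $k$ and both vectors, written in binary, may be part of the input.*

## 5 Some Extensions

The proof of Theorem 7 is complete. The same argument gives three further known results.

**Working without an Axis.** The relaxation of Peters's integer program has the feasible region
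$$Q=\Bigl\{(x,y):\ 0\le x_{i,\ell,r},\,y_c\le1,\quad\sum_c y_c=k,\quad\sum_{\ell=1}^k x_{i,\ell,r}\le y(T_{i,r})\ \text{ for all } i,r\Bigr\},$$
where $y(T)=\sum_{c\in T}y_c$. This description does not mention an axis. Total unimodularity serves to establish the following fact, which lets an LP solver find an optimal committee without a recognition step.

**Proposition 8.** *If the profile is single-peaked, all vertices of $Q$ are integral.*

*Proof.* Call $y\in[0,1]^m$ with $\sum_c y_c=k$ a fractional committee, and define its shortfalls and loss using $p_j=y([j])$. It meets the basic demands, so its loss stays non-negative throughout the algorithm. Proposition 3 holds for it with the same proof. Hence $W_1$ minimises the initial loss even among fractional committees.

Each vertex of $Q$ is the unique maximiser of some linear objective with integer coefficients. It therefore suffices to show that every such objective has an integral maximiser.

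Fix $i$ and $r$. Let $\beta_1\ge\dots\ge\beta_k\ge\beta_{k+1}=0$, where $\beta_1,\dots,\beta_k$ are the sorted positive parts of the coefficients of $x_{i,1,r},\dots,x_{i,k,r}$. For given $y$, it is optimal to fill the variables with positive coefficients greedily and to leave the others at zero. This choice is integral if $y$ is, and it contributes
$$\sum_{\ell=1}^k(\beta_\ell-\beta_{\ell+1})\min\bigl(\ell,y(T_{i,r})\bigr).$$
Each minimum is $\ell$ minus a shortfall. A term $\gamma y_c$ of the objective can be written as $\gamma-\gamma\,s_{(c-1,c,1)}(y)$ if $\gamma\ge0$, and as $-|\gamma|\,s_{(c,c-1,0)}(y)$ otherwise. So the best objective value for $y$ is a constant minus a loss with non-negative integer weights. By the first paragraph, an integral $y$ maximises it. ∎

**Circles.** Suppose we are given a circular order of the candidates in which every top-initial segment is contiguous (Peters and Lackner 2020). Cut the circle anywhere. A segment that is no longer an interval is the complement of some interval $\{a+1,\dots,b\}$, and so contains $t=k-p_b+p_a$ committee members. Then
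$$\min(\ell,t)=\ell-s_{(b,a,\ell-k)}(W)\qquad\text{and}\qquad t=k-s_{(b,a,0)}(W)=s_{(a,b,k)}(W).$$
Using these demands in Proposition 2 extends Theorem 7 to such profiles, with no change to the algorithm.

**Voter-Specific Weights.** Propositions 2 and 6 treat each voter separately. Theorem 7 therefore still holds when every voter has their own non-increasing vectors $\mathbf w$ and $\boldsymbol\alpha$. For single-peaked approval ballots, this covers the generalised Thiele rules of Sornat, Vassilevska Williams, and Xu (2022).

## 6 Conclusions

For single-peaked preferences, the only obstacle to meeting a set of demands is a cycle, and reversing a cycle does not change how any two committees compare. These two facts are enough to evaluate OWA-based rules with non-increasing weights in polynomial time. We have not tried to optimise the running time. It would be interesting to find an equally elementary treatment of the voter interval domain.

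## References

Ahuja, R. K.; Hochbaum, D. S.; and Orlin, J. B. 2003. Solving the convex cost integer dual network flow problem. *Management Science* 49(7).

Avramidis, D.; Lassota, A.; Schmidt-Kraepelin, U.; and Vetta, A. 2026. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067.

Bartholdi, J. J.; Orlin, J. B.; and Ratliff, H. D. 1980. Cyclic scheduling via integer programs with circular ones. *Operations Research* 28(5).

Betzler, N.; Slinko, A.; and Uhlmann, J. 2013. On the computation of fully proportional representation. *Journal of Artificial Intelligence Research* 47.

Booth, K. S., and Lueker, G. S. 1976. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences* 13(3).

Chamberlin, J. R., and Courant, P. N. 1983. Representative deliberations and representative decisions: Proportional representation and the Borda rule. *American Political Science Review* 77(3).

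Cooper, M. C.; de Givry, S.; Sanchez, M.; Schiex, T.; Zytnicki, M.; and Werner, T. 2010. Soft arc consistency revisited. *Artificial Intelligence* 174(7–8).

Edmonds, J., and Karp, R. M. 1972. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19(2).

Elkind, E., and Lackner, M. 2015. Structure in dichotomous preferences. In *Proceedings of IJCAI*.

Fulkerson, D. R., and Gross, O. A. 1965. Incidence matrices and interval graphs. *Pacific Journal of Mathematics* 15(3).

Klein, M. 1967. A primal method for minimal cost flows with applications to the assignment and transportation problems. *Management Science* 14(3).

Manurangsi, P., and Sornat, K. 2026. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953.

Peters, D. 2018. Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections. In *Proceedings of AAAI*. arXiv:1609.03537.

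Peters, D., and Lackner, M. 2020. Preferences single-peaked on a circle. *Journal of Artificial Intelligence Research* 68.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Skowron, P.; Faliszewski, P.; and Lang, J. 2016. Finding a collective set of items: From proportional multirepresentation to group recommendation. *Artificial Intelligence* 241.

Sokkalingam, P. T.; Ahuja, R. K.; and Orlin, J. B. 2000. New polynomial-time cycle-canceling algorithms for minimum-cost flows. *Networks* 36(1).

Sornat, K.; Vassilevska Williams, V.; and Xu, Y. 2022. Near-tight algorithms for the Chamberlin-Courant and Thiele voting rules. In *Proceedings of IJCAI*. arXiv:2212.14173.

Veinott, A. F., and Wagner, H. M. 1962. Optimal capacity scheduling I. *Operations Research* 10(4).
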